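# Block-Coordinate Douglas-Rachford Splitting with Adaptive Sweeping and Last-Iterate Rates for Binary Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the random block-coordinate Douglas-Rachford method of Briceño-Arias, Chierchia, Chouzenoux and Pesquet. It is known to converge weakly when a minimizer exists, the activation law is fixed, and the errors are summable. We show that its objective values tend almost surely to the infimum even if no minimizer exists, the activation probabilities adapt slowly to the past, and the errors are only square summable. With fixed probabilities and a minimizer, the last iterate of the exact method has objective error $o(1/i)$, almost surely and in expectation, for all admissible parameters. This exponent is optimal. Cyclic and Markovian sweeps are covered for a small constant relaxation. For $\ell_1$-regularized logistic regression, all these sweeping rules give linear convergence.

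## 1 Introduction

Training a sparse linear classifier means minimizing a sum of many smooth losses plus a nonsmooth penalty. On large datasets, one wants each iteration to process only a few samples and a few blocks of weights. Briceño-Arias, Chierchia, Chouzenoux and Pesquet [1] designed a Douglas-Rachford method of this kind, whose step sizes need not be tuned to the curvature of the loss. Their main result, [1, Proposition 1], is almost sure weak convergence to a minimizer. It gives no rate. It also excludes adaptive sampling rules in the spirit of [2], which are among the motivations given in [1].

That result rests on the stochastic quasi-Fejér theory of Combettes and Pesquet [3], where the metric is tied to a fixed activation law. Later work gave linear rates under contraction-type assumptions [4] and further randomly activated schemes [5]. For the related stochastic primal-dual hybrid gradient method, one has ergodic $O(1/i)$ rates, linear rates under metric subregularity [6], and adaptive step sizes with summable variations [7]. Cyclic coordinate updates converge with vanishing relaxations or under quasi-strong monotonicity [8]. Projective splitting [9] accepts deterministic activations, but it is a different algorithm. Problems without solutions were studied for the deterministic Douglas-Rachford method in [10].

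Concerning the last iterate, Davis and Yin [11] treated the deterministic two-function method with one smooth term. They proved an $o(1/i)$ objective rate for the best iterate at every step size, and for the last iterate when the step size is below about $1.247$ times the inverse Lipschitz constant. Liu and Hu [12] recently obtained sharp deterministic last-iterate bounds. For stochastic fixed point iterations, the last-iterate bounds of [13, 14] concern the residual and use decreasing or horizon-dependent relaxations.

This paper strengthens [1, Proposition 1] in three ways. Firstly, we prove convergence of the objective values with history-dependent probabilities, square summable errors, and possibly no minimizer. The variations of the probabilities need not be summable, or even vanish. Secondly, for fixed probabilities, we prove last-iterate objective rates of optimal order on the whole parameter range of [1]. Finally, we allow cyclic, reshuffled and Markovian sweeps with a constant relaxation. To our knowledge, these results are new for block-coordinate Douglas-Rachford splitting.

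The main tool is a Lyapunov function that does not refer to a solution. It draws on three earlier ideas: Lagrangian-type merit functions for Douglas-Rachford splitting with small steps [11, 15], comparison with a noiseless trajectory [13, 14], and a comparison point that drifts toward the iterates [16]. The new elements are inequality (8), which needs no step size restriction, and the coupling that turns it into a supermartingale inequality.

Section 2 contains the convergence results, and Section 3 applies them to logistic regression. Section 4 shows that the rate is sharp and that the bound on the speed of adaptation cannot be dropped. Section 5 concludes.

**Notation.** We use the convex analysis notation of [17], and write $\|x\|_U^2=\langle x,Ux\rangle$ for a positive self-adjoint operator $U$. We refer to the following theorem of Robbins and Siegmund [18] as (RS). Let $X_i,Y_i,Z_i,U_i$ be nonnegative random variables adapted to a filtration $(\mathcal F_i)$, with
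$$\mathsf E(X_{i+1}|\mathcal F_i)\le(1+U_i)X_i-Y_i+Z_i,\qquad \sum_i(U_i+Z_i)<+\infty\quad\text{a.s.}$$
Then, almost surely, $(X_i)$ converges and $\sum_iY_i<+\infty$.

## 2 Optimization method

Let $\mathcal H_1,\dots,\mathcal H_B,\mathcal G_1,\dots,\mathcal G_L$ be separable real Hilbert spaces. Set $\mathcal H=\bigoplus_b\mathcal H_b$ and $\mathcal G=\bigoplus_\ell\mathcal G_\ell^B$, so that $\mathcal H\oplus\mathcal G$ has $B+L$ blocks.

**Problem 1.** Let $f_b\in\Gamma_0(\mathcal H_b)$, let $h_\ell:\mathcal G_\ell\to\mathbb R$ be convex with a $\beta_\ell$-Lipschitz gradient, where $\beta_\ell>0$, and let $A_{\ell,b}:\mathcal H_b\to\mathcal G_\ell$ be bounded and linear. Minimize
$$F(w)=\sum_{b=1}^Bf_b(w_b)+\sum_{\ell=1}^Lh_\ell\Big(\sum_{b=1}^BA_{\ell,b}w_b\Big),$$
assuming only that $F_\star=\inf F>-\infty$. The solution set $\mathcal E$ may be empty.

**Algorithm 1.** Choose $\eta\in\,]0,1]$, $\tau_b>0$, $\gamma_\ell>0$ and $\rho_\ell\ge0$ with $B\beta_\ell\rho_\ell\le1$ and $\gamma_\ell\rho_\ell<1$. Set
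$$C_b=\Big(\mathrm{Id}+\tau_b\sum_\ell\frac{\gamma_\ell}{1+\gamma_\ell\rho_\ell}A_{\ell,b}^*A_{\ell,b}\Big)^{-1}.$$
Start from $(t^{[0]},s^{[0]})\in\mathcal H\oplus\mathcal G$. At iteration $i$, choose $\mu^{[i]}\in[\eta,2-\eta]$ and $\varepsilon^{[i]}\in\{0,1\}^{B+L}$, and set, for all $b$ and $\ell$,
$$
\begin{aligned}
w_b^{[i]}&=C_b\Big(t_b^{[i]}-\tau_b\sum_\ell\frac{A_{\ell,b}^*s_{\ell,b}^{[i]}}{1+\gamma_\ell\rho_\ell}\Big),
&\hat w_b^{[i]}&=\operatorname{prox}_{\tau_bf_b}\big(2w_b^{[i]}-t_b^{[i]}\big),\\
v_{\ell,b}^{[i]}&=\frac{s_{\ell,b}^{[i]}+\gamma_\ell A_{\ell,b}w_b^{[i]}}{1+\gamma_\ell\rho_\ell},
&p_\ell^{[i]}&=\sum_b\big(2v_{\ell,b}^{[i]}-s_{\ell,b}^{[i]}\big),\\
q_\ell^{[i]}&=\operatorname{prox}_{\frac{B(1-\gamma_\ell\rho_\ell)}{\gamma_\ell}h_\ell}\big(p_\ell^{[i]}/\gamma_\ell\big),
&\hat v_{\ell,b}^{[i]}&=\frac{p_\ell^{[i]}-\gamma_\ell q_\ell^{[i]}}{B(1-\gamma_\ell\rho_\ell)},
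\end{aligned}
$$
$$
\begin{aligned}
t_b^{[i+1]}&=t_b^{[i]}+\varepsilon_b^{[i]}\mu^{[i]}\big(\hat w_b^{[i]}+e_b^{[i]}-w_b^{[i]}\big),\\
s_{\ell,b}^{[i+1]}&=s_{\ell,b}^{[i]}+\varepsilon_{B+\ell}^{[i]}\mu^{[i]}\big(\hat v_{\ell,b}^{[i]}+e_{\ell,b}^{[i]}-v_{\ell,b}^{[i]}\big).
\end{aligned}
$$

This is the iteration analyzed in the proof of [1, Proposition 1]; see Remark 1(ii). The vector $e^{[i]}\in\mathcal H\oplus\mathcal G$ collects the errors. Proximity operators are needed only for the active blocks, and once more to form the output $\hat w^{[i]}$.

Divide the primal variables by $\sqrt{\tau_b}$ and the dual variables by $\sqrt{\gamma_\ell}$, and multiply $q_\ell$ by $\sqrt{\gamma_\ell}$. This gives the same algorithm with $\tau_b=\gamma_\ell=1$, applied to the data
$$f_b(\sqrt{\tau_b}\,\cdot),\quad h_\ell(\cdot/\sqrt{\gamma_\ell}),\quad\sqrt{\tau_b\gamma_\ell}\,A_{\ell,b},\quad\beta_\ell/\gamma_\ell,\quad\gamma_\ell\rho_\ell.$$
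Objective values are unchanged, so we work in these variables from now on. Define
$$f(w)=\sum_bf_b(w_b),\quad h(q)=\sum_\ell h_\ell\Big(\sum_bq_{\ell,b}\Big),\quad Aw=(A_{\ell,b}w_b)_{\ell,b},\quad Dv=(\rho_\ell v_{\ell,b})_{\ell,b}.$$
Then $F=f+h\circ A$, $0\le D\le\mathrm{Id}$, and $\nabla h$ is $\beta$-Lipschitz with $\beta=B\max_\ell\beta_\ell$. Set also
$$K(w,v)=(w+A^*v,\;v+Dv-Aw),\qquad\xi(u)=K\big(u,\nabla h(Au)\big),$$
$$\kappa=2+\|A\|,\qquad c=2\kappa\big(1+\sqrt{2\beta}\big).$$

To each $x=(t,s)$, Algorithm 1 associates $(w,v)=K^{-1}x$ and $(\hat w,\hat v)$. Let $Rx=(w-\hat w,v-\hat v)$, and let $S^{[i]}$ be the projector onto the active blocks. The iteration reads
$$x^{[i+1]}=x^{[i]}-\mu^{[i]}S^{[i]}\big(Rx^{[i]}-e^{[i]}\big).\tag{1}$$
We can now state our main result.

**Proposition 1.** *Let $(x^{[i]})$ and $(\mu^{[i]})$ be adapted to a filtration $(\mathcal F_i)$. Set*
$$\pi_j^{[i]}=\mathsf P\big[\varepsilon_j^{[i]}=1\,\big|\,\mathcal F_i\big],\qquad\delta_i=\sqrt{\mathsf E(\|e^{[i]}\|^2|\mathcal F_i)},\qquad G_i=F(\hat w^{[i]})-F_\star.$$
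*Let $\chi,\bar\pi\in\,]0,1]$ and $\alpha=10^{-5}\eta^7\chi^4c^{-4}$. Assume that, almost surely,*

- (a) $\chi\bar\pi\le\pi_j^{[i]}\le\bar\pi$ *for all $i,j$;*
- (b) $|\pi_j^{[i+1]}-\pi_j^{[i]}|\le\alpha\chi\bar\pi^2$ *for all $i,j$;*
- (c) $\sum_i\delta_i^2<+\infty$.

*Then the following hold.*

(i) *Almost surely, $G_i\to0$, $\sum_i\|Rx^{[i]}\|^2<+\infty$, and every weak sequential cluster point of $(w^{[i]})$ lies in $\mathcal E$. In particular, $\|w^{[i]}\|\to+\infty$ if $\mathcal E=\varnothing$.*

(ii) *Suppose that there are no errors, that $\mathcal E\ne\varnothing$, and that for some $a\ge2$ and $\Lambda,\epsilon>0$,*
$$F(w)\le F_\star+\epsilon\quad\Longrightarrow\quad\operatorname{dist}(w,\mathcal E)^a\le\Lambda\big(F(w)-F_\star\big).\tag{2}$$
*Then, almost surely, $(w^{[i]})$ and $(\hat w^{[i]})$ converge strongly to a point of $\mathcal E$. If $a=2$, the convergence is R-linear with a deterministic ratio.*

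(iii) *Suppose that there are no errors, that $x^{[0]}$ is deterministic, and that each $\pi_j^{[i]}$ equals a constant $\pi_j$. There is a constant $C$, depending only on $(c,\eta,\chi)$, such that for all $u\in\operatorname{dom}f$ and all $i$,*
$$\mathsf E\big(G_i+\|Rx^{[i]}\|^2\big)\le C\left(F(u)-F_\star+\frac{\|x^{[0]}-\xi(u)\|^2+G_0+\|Rx^{[0]}\|^2}{1+\bar\pi i}\right).\tag{3}$$
*If $\mathcal E\neq\varnothing$, the left-hand side is $o(1/i)$ and, for every $u\in\mathcal E$,*
$$\mathsf E\big(G_i+\|Rx^{[i]}\|^2\big)\le\frac{C\|x^{[0]}-\xi(u)\|^2}{1+\bar\pi i}.\tag{4}$$

(iv) *Suppose that each $\pi_j^{[i]}$ equals a constant $\pi_j$, that $\mathcal E\ne\varnothing$, and that $\sum_i\delta_i<+\infty$ a.s. Then $(w^{[i]})$ converges weakly a.s. to a point of $\mathcal E$. If also $\sum_ii\delta_i^2<+\infty$ a.s., then*
$$G_i=o(1/i)\qquad\text{and}\qquad\sum_ii\|Rx^{[i]}\|^2<+\infty\qquad\text{a.s.}$$

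*Proof.* We write iteration indices as subscripts and set $\mathsf E_i=\mathsf E(\cdot|\mathcal F_i)$. The letter $C$ denotes constants depending only on $(c,\eta,\chi)$. Note that $\|K\|\le\kappa$, $c\ge4$ and $\kappa+\beta\kappa^2\le c^2$.

*Step 1: the residual operator.* Fix $x$, write $r=Rx=(r^w,r^v)$, and set
$$g=r^w-A^*r^v,\qquad m=Ar^w+(\mathrm{Id}-D)r^v,\qquad\hat q=A\hat w+m.$$
Both $g$ and $m$ have norm at most $\kappa\|r\|$. From $x=K(w,v)$ we get
$$2w-t-\hat w=g-A^*\hat v,\qquad \hat q=2v-s-(\mathrm{Id}-D)\hat v.$$
The second identity gives $\sum_b\hat q_{\ell,b}=q_\ell$, and the definition of $q_\ell$ gives $\hat v_{\ell,b}=\nabla h_\ell(q_\ell)$. Hence
$$g-A^*\hat v\in\partial f(\hat w),\qquad\hat v=\nabla h(\hat q),\qquad K^*r=(g,\;m+2Dr^v).\tag{5}$$

Take a second point $x'$, and let $\Delta$ denote a quantity at $x'$ minus the same quantity at $x$. Set $d=\langle\Delta r,\Delta x\rangle$. Since $\Delta x=K\Delta r+K(\Delta\hat w,\Delta\hat v)$, (5) and the monotonicity of $\partial f$ yield
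$$
\begin{aligned}
d&=\|\Delta r\|^2+\|\Delta r^v\|_D^2+\langle\Delta g,\Delta\hat w\rangle+\langle\Delta m+2D\Delta r^v,\Delta\hat v\rangle\\
&\ge\|\Delta r\|^2+\|\Delta v\|_D^2+\big(\langle\Delta\hat q,\Delta\hat v\rangle-\|\Delta\hat v\|_D^2\big).
\end{aligned}
$$
By the Baillon-Haddad theorem, $\langle\Delta\hat q,\Delta\hat v\rangle\ge\sum_\ell\|\Delta\hat v_\ell\|^2/(B\beta_\ell)$. The last parenthesis is therefore nonnegative. Moreover, $\|\Delta\hat v\|_D^2\le2\|\Delta v\|_D^2+2\|\Delta r\|^2$, so $\langle\Delta\hat q,\Delta\hat v\rangle\le2d$. We conclude that
$$\|\Delta r\|^2\le d\le\|\Delta x\|^2,\qquad\|\Delta\hat v\|^2\le2\beta d.\tag{6}$$
In particular, $R$ is firmly nonexpansive.

*Step 2: an approximate potential for $R$.* Let $\mathcal L(w,v)=f(w)+\langle Aw,v\rangle-h^*(v)$ and $\Theta(x)=\mathcal L(\hat w,\hat v)$. By (5),
$$F(\hat w)-\Theta(x)=h(A\hat w)-h(\hat q)-\langle\nabla h(\hat q),A\hat w-\hat q\rangle,$$
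so that
$$0\le F(\hat w)-\Theta(x)\le\tfrac12\beta\kappa^2\|r\|^2.\tag{7}$$
Also by (5), $g$ is a subgradient of $\mathcal L(\cdot,\hat v)$ at $\hat w$, and $-m$ is a supergradient of $\mathcal L(\hat w,\cdot)$ at $\hat v$. Passing through $\mathcal L(\hat w,\hat v')$, we obtain
$$
\begin{aligned}
\Delta\Theta&\le\langle g',\Delta\hat w\rangle-\langle m,\Delta\hat v\rangle
=\langle r',K(\Delta\hat w,0)\rangle-\langle m,\Delta\hat v\rangle\\
&=\langle r',\Delta x\rangle-\big\langle r',K\big(\Delta r+(0,\Delta\hat v)\big)\big\rangle-\langle m,\Delta\hat v\rangle\\
&\le\langle r,\Delta x\rangle+d+\kappa(1+\sqrt{2\beta})\|r'\|\sqrt d+\kappa\sqrt{2\beta}\,\|r\|\sqrt d.
\end{aligned}
$$
Since $\|r'\|\le\|r\|+\sqrt d$, this gives
$$\Theta(x')\le\Theta(x)+\langle Rx,x'-x\rangle+c\big(\|Rx\|\sqrt d+d\big).\tag{8}$$

Next, let $u\in\operatorname{dom}f$ and $v_u=\nabla h(Au)$. The function $\mathcal L(u,\cdot)$ is $\beta^{-1}$-strongly concave, and it attains its maximum $F(u)$ at $v_u$. Hence
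$$\Theta(x)\le\mathcal L(u,\hat v)+\langle g,\hat w-u\rangle\le F(u)-\frac{\|\hat v-v_u\|^2}{2\beta}+\langle g,\hat w-u\rangle.$$
Since $\langle r,Kr\rangle\ge0$,
$$\langle g,\hat w-u\rangle=\langle r,x-\xi(u)-Kr-K(0,\hat v-v_u)\rangle\le\langle r,x-\xi(u)\rangle+\kappa\|r\|\|\hat v-v_u\|.$$
Young's inequality and (7) now give
$$F(\hat w)-F(u)\le\langle Rx,x-\xi(u)\rangle+c^2\|Rx\|^2.\tag{9}$$

*Step 3: descent along the mean update.* Set $\theta=\eta\chi$ and $\nu=2c^2/(\eta\theta)$. For a self-adjoint $\Pi$ with $\chi\,\mathrm{Id}\le\Pi\le\mathrm{Id}$, define
$$\Phi_\Pi(x)=\Theta(x)-F_\star+\nu\|Rx\|_\Pi^2.$$
Since $\nu\chi\ge2c^2$, (7) implies
$$F(\hat w)-F_\star+\|Rx\|^2\le\Phi_\Pi(x)\le F(\hat w)-F_\star+\nu\|Rx\|^2.\tag{10}$$
Since $\nu\ge1+c$, (6) and (8) imply, for every $z$,
$$\Phi_\Pi(x+z)\le\Phi_\Pi(x)+3\nu\big(\|Rx\|+\|z\|\big)\|z\|.\tag{11}$$

Now let $\lambda\in\,]0,1]$, $\mu\in[\eta,2-\eta]$ and $x'=x-\lambda\mu\Pi r$. Then $d=-\lambda\mu\langle\Delta r,\Pi r\rangle$, and (6) gives
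$$\|r'\|_\Pi^2-\|r\|_\Pi^2\le\Big(1-\frac2{\lambda\mu}\Big)d\le-\frac\eta{2\lambda}d.$$
On the other hand, (8) and Young's inequality give
$$\Delta\Theta\le-\lambda\theta\|r\|^2+c\|r\|\sqrt d+cd\le-\frac{\lambda\theta}2\|r\|^2+\frac{c^2}{\lambda\theta}d.$$
The terms in $d$ cancel by the choice of $\nu$. Therefore
$$\Phi_\Pi(x-\lambda\mu\Pi Rx)\le\Phi_\Pi(x)-\frac{\lambda\theta}2\|Rx\|^2.\tag{12}$$

*Step 4: the coupling.* Let $P_i$ multiply block $j$ by $\pi_j^{[i]}$, and let $\Pi_i=P_i/\bar\pi$. We define an adapted sequence $(\bar x_i)$ that follows the mean update and is pulled slightly toward the true iterate. Starting from $\bar x_0=x_0$, set
$$\tilde x_i=\bar x_i-\mu_iP_iR\bar x_i,\qquad\zeta_i=x_{i+1}-\tilde x_i,\qquad\bar x_{i+1}=\tilde x_i+\alpha\bar\pi\zeta_i.$$
Write $r_i=Rx_i$, $\bar r_i=R\bar x_i$, $y_i=x_i-\bar x_i$ and $\omega=\eta\theta/64$. Define
$$V_i=\Phi_{\Pi_i}(\bar x_i)+\omega\|y_i\|_{\Pi_i^{-1}}^2,\qquad W_i=\|\bar r_i\|^2+\|y_i\|^2.$$
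Using (6), (10), and (11) in both directions between $x_i$ and $\bar x_i$, we get
$$\|r_i\|^2\le2W_i,\qquad W_i\le CV_i,\qquad|V_i-G_i|\le CW_i.\tag{13}$$
We claim that, with $\sigma=\omega\alpha/4$,
$$\mathsf E_iV_{i+1}\le V_i-\sigma\bar\pi W_i+C\delta_i^2/\bar\pi.\tag{14}$$

By (a) and (b), $\Pi_{i+1}\le\Pi_i+\alpha\bar\pi\,\mathrm{Id}$ and $\Pi_{i+1}^{-1}\le(1+\alpha\bar\pi)\Pi_i^{-1}$. As $y_{i+1}=(1-\alpha\bar\pi)\zeta_i$, we have
$$\|y_{i+1}\|^2_{\Pi_{i+1}^{-1}}\le(1-\alpha\bar\pi)\|\zeta_i\|^2_{\Pi_i^{-1}}.$$
The choice of $\alpha$ ensures that $\alpha\le\omega\theta/(330\nu^2)=\eta^7\chi^4/(84480c^4)$, and hence that $9\nu\alpha\le\theta/8$. Apply (11) at $\tilde x_i$, replace $\Pi_{i+1}$ by $\Pi_i$, and apply (12) with $\lambda=\bar\pi$. Since $\|R\tilde x_i\|\le3\|\bar r_i\|$, this yields
$$
\begin{aligned}
\Phi_{\Pi_{i+1}}(\bar x_{i+1})-\Phi_{\Pi_i}(\bar x_i)
&\le-\bar\pi\Big(\frac\theta2-9\nu\alpha\Big)\|\bar r_i\|^2+9\nu\alpha\bar\pi\|\bar r_i\|\|\zeta_i\|+3\nu\alpha^2\bar\pi^2\|\zeta_i\|^2\\
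&\le-\frac{\bar\pi\theta}4\|\bar r_i\|^2+\frac{165\nu^2\alpha^2\bar\pi}\theta\|\zeta_i\|^2.
\end{aligned}
$$
The last coefficient is at most $\omega\alpha\bar\pi/2$. Thus
$$V_{i+1}\le\Phi_{\Pi_i}(\bar x_i)-\frac{\bar\pi\theta}4\|\bar r_i\|^2+\omega\Big(1-\frac{\alpha\bar\pi}2\Big)\|\zeta_i\|^2_{\Pi_i^{-1}}.\tag{15}$$

By (1), $\zeta_i=\zeta_i^0+\mu_iS_ie_i$, where $\zeta_i^0=y_i-\mu_i(S_ir_i-P_i\bar r_i)$. A blockwise expansion gives
$$\mathsf E_i\|\zeta_i^0\|^2_{\Pi_i^{-1}}=\|y_i\|^2_{\Pi_i^{-1}}-2\bar\pi\mu_i\langle r_i-\bar r_i,y_i\rangle+\bar\pi\mu_i^2\big(\|r_i\|^2_{\mathrm{Id}-P_i}+\|r_i-\bar r_i\|^2_{P_i}\big).$$
By Young's inequality, the last parenthesis is at most $\frac2{\mu_i}\|r_i-\bar r_i\|^2+\frac2{2-\mu_i}\|\bar r_i\|^2$. By (6), $\langle r_i-\bar r_i,y_i\rangle\ge\|r_i-\bar r_i\|^2$. Hence
$$\mathsf E_i\|\zeta_i^0\|^2_{\Pi_i^{-1}}\le\|y_i\|^2_{\Pi_i^{-1}}+\frac{8\bar\pi}\eta\|\bar r_i\|^2.\tag{16}$$
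Finally,
$$\|\zeta_i\|^2_{\Pi_i^{-1}}\le(1+\alpha\bar\pi/4)\|\zeta_i^0\|^2_{\Pi_i^{-1}}+C\|e_i\|^2/\bar\pi.$$
Insert this and (16) into (15). Since $8\omega/\eta=\theta/8\ge\sigma$, we obtain (14).

*Step 5: proof of* (i). By (14) and (RS), almost surely $(V_i)$ converges and $\sum_iW_i<+\infty$. By (13), $(G_i)$ has the same limit as $(V_i)$, and $\sum_i\|r_i\|^2<+\infty$.

We have $\mathsf E_i\|x_{i+1}-x_i\|^2\le8(\|r_i\|^2+\delta_i^2)$. Applying (RS) to the partial sums shows that $\sum_i\|x_{i+1}-x_i\|^2<+\infty$ a.s. The Cauchy-Schwarz inequality then gives $\|x_i\|=O(\sqrt i)$, while square summability gives $\liminf\sqrt i\,\|r_i\|=0$. On this almost sure event, (9) implies $\lim G_i\le F(u)-F_\star$ for every $u\in\operatorname{dom}f$. Thus $G_i\to0$ and $V_i\to0$.

The assertion on cluster points follows because $w_i-\hat w_i\to0$ and $F$ is weakly lower semicontinuous.

*Step 6: proof of* (ii). By (5), $g+A^*(\nabla h(A\hat w)-\hat v)$ belongs to $\partial F(\hat w)$ and has norm at most $c^2\|r\|$. Using (13), choose $\epsilon'>0$ such that $G_i\le\epsilon$ and $W_i\le1$ on the event $\Omega_i=\{V_i\le\epsilon'\}$. On $\Omega_i$, convexity and (2) give $G_i\le c^2\|r_i\|(\Lambda G_i)^{1/a}$. By (13) and $a\ge2$, there is therefore a deterministic $M>0$ with
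$$V_i^{1-1/a}\le M\sqrt{W_i}\qquad\text{on }\Omega_i.$$
We use the concave change of variable familiar from Łojasiewicz-type arguments [19]. Jensen's inequality, (14) and concavity give
$$\mathsf E_iV_{i+1}^{1/a}\le(V_i-\sigma\bar\pi W_i)^{1/a}\le V_i^{1/a}-\frac{\sigma\bar\pi}{aM}\sqrt{W_i}\,1_{\Omega_i}.$$
This also holds when $V_i=0$, because then $W_i=0$.

Almost surely, $\Omega_i$ occurs for all large $i$. Hence (RS) gives $\sum_i\sqrt{W_i}<+\infty$, and so $\sum_i\|x_{i+1}-x_i\|<+\infty$. It follows that $(x_i)$, $(w_i)$ and $(\hat w_i)$ converge strongly. By (i), the last two have a common limit in $\mathcal E$.

If $a=2$, set $\varrho=\max\{1/2,\,1-\sigma\bar\pi/M^2\}$. Then $\mathsf E_iV_{i+1}\le\varrho^{1_{\Omega_i}}V_i$. By (RS), $V_i\varrho^{-\sum_{k<i}1_{\Omega_k}}$ is almost surely bounded. Thus $V_i=O(\varrho^i)$ and $\|x_{i+1}-x_i\|=O(\varrho^{i/2})$. The linear rate follows, since $w$ and $\hat w$ are Lipschitz functions of $x$.

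*Step 7: proof of* (iii). Now $\Pi_i=\Pi$ is constant. For every $z\in\mathcal H\oplus\mathcal G$,
$$\mathsf E_i\|x_i-\mu_iS_ir_i-z\|^2_{\Pi^{-1}}=\|x_i-z\|^2_{\Pi^{-1}}-2\bar\pi\mu_i\langle r_i,x_i-z\rangle+\bar\pi\mu_i^2\|r_i\|^2.\tag{17}$$
Take $z=\xi(u)$. By (9) and (13),
$$\mathsf E_i\|x_{i+1}-z\|^2_{\Pi^{-1}}\le\|x_i-z\|^2_{\Pi^{-1}}-2\eta\bar\pi V_i+4\bar\pi\big(F(u)-F_\star\big)+C\bar\pi W_i.$$
By (14), $(\mathsf EV_i)$ is nonincreasing and $\bar\pi\sum_i\mathsf EW_i\le V_0/\sigma$. Summing the last display therefore gives
$$(1+\bar\pi i)\,\mathsf EV_i\le V_0+\bar\pi\sum_{k<i}\mathsf EV_k\le C\Big(\|x_0-\xi(u)\|^2+V_0+\bar\pi i\big(F(u)-F_\star\big)\Big).\tag{18}$$
Together with (10) and (13), this proves (3).

Let $u\in\mathcal E$ and consider $x=\xi(u)$. Fermat's rule gives $\hat w=\operatorname{prox}_f(u-A^*v_u)=u$. By (5), $\hat v=\nabla h\big(Au+(\mathrm{Id}-D)(v_u-\hat v)\big)$. Monotonicity of $\nabla h$ and $\rho_\ell<1$ then force $\hat v=v_u$. Thus $R\xi(u)=0$, and (6) and (9) give $G_0+\|r_0\|^2\le C\|x_0-\xi(u)\|^2$. This proves (4). Moreover, (18) shows that the nonincreasing sequence $(\mathsf EV_i)$ is summable, so it is $o(1/i)$.

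*Step 8: proof of* (iv). Let $z$ be a zero of $R$, so that $\langle r_i,x_i-z\rangle\ge0$. By (17) and the inequalities of Minkowski and Young,
$$\mathsf E_i\|x_{i+1}-z\|^2_{\Pi^{-1}}\le(1+\delta_i)\|x_i-z\|^2_{\Pi^{-1}}-2\eta\bar\pi\langle r_i,x_i-z\rangle+C(1+\delta_i)\big(\|r_i\|^2+\delta_i\big).$$
By (i) and (RS), almost surely $\|x_i-z\|_{\Pi^{-1}}$ converges and $\sum_i\langle r_i,x_i-z\rangle<+\infty$.

Weak convergence follows as in [3]. By separability, almost surely the distances converge for all zeros $z$ simultaneously. Since $r_i\to0$, demiclosedness shows that every weak cluster point of $(x_i)$ is a zero of $R$. By Opial's lemma, $(x_i)$ converges weakly. So does its linear image $(w_i)$, whose limit lies in $\mathcal E$ by (i).

Taking $z=\xi(u)$ with $u\in\mathcal E$, we deduce from (9) and (13) that $\sum_iV_i<+\infty$ a.s. By (14),
$$\mathsf E_i\big((i+1)V_{i+1}\big)\le iV_i-\sigma\bar\pi(i+1)W_i+V_i+C(i+1)\delta_i^2/\bar\pi.$$
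If $\sum_i i\delta_i^2<+\infty$, then (RS) shows that $(iV_i)$ converges and that $\sum_iiW_i<+\infty$. The limit is zero because $(V_i)$ is summable. We conclude with (13). ∎

**Remark 1.**

(i) The hypotheses of [1, Proposition 1] imply (a)–(c) and those of the first assertion of (iv), with $\mathcal F_i=\sigma(x^{[0]},\dots,x^{[i]})$. The additional condition $\sum_ii\delta_i^2<+\infty$ holds whenever $(\delta_i)$ is dominated by a nonincreasing summable sequence.

(ii) In the arXiv version of [1], the listing of the algorithm feeds the dual step with a stored earlier value of $w$. The proof there uses the current value, as we do. The distinction matters. Take $B=L=1$, $f=h=0$ on $\mathbb R$, $A=2$, $\tau=\gamma=1$, $\rho=0$, $\mu=3/2$, and activate all blocks. The listed recursion then has the divergent solution $(w^{[i]},t^{[i]},s^{[i]})=(-6/5)^i(7,18,30)$.

(iii) Let $\tilde\pi_j^{[i]}\in[\chi\bar\pi,\bar\pi]$ be any adapted target probabilities, computed for instance from residuals or duality gaps. Started in the same interval, the rule $\pi^{[i+1]}=(1-\lambda_i)\pi^{[i]}+\lambda_i\tilde\pi^{[i+1]}$ satisfies (a) and (b) if $0\le\lambda_i\le\alpha\chi\bar\pi$. For conclusions (i) and (ii), it suffices that (b) hold from some deterministic index on, since the analysis can be started there. Hence any deterministic $\lambda_i\to0$ in $[0,1]$ is allowed, with no knowledge of $\alpha$.

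(iv) The constants $\alpha$ and $C$ have not been optimized. Under (a)–(c) alone, we do not assert convergence of the whole sequence of iterates.

Assumption (a) excludes sweeps in which a block cannot be selected at certain times. If the relaxation is small, it is enough to control the activation frequencies over windows.

**Proposition 2.** *Let $\chi,\bar\pi\in\,]0,1]$, let $\pi_j\in[\chi\bar\pi,\bar\pi]$ be constants, and set $\epsilon_0=\chi^2\bar\pi/(144c^2)$. Suppose that there are no errors, that $(x^{[i]})$ is adapted to $(\mathcal F_i)$, and that for some integer $n\ge1$ and all $k$,*
$$\mathsf E(Z_k|\mathcal F_{kn})\le\epsilon_0,\qquad\text{where}\quad Z_k=\max_j\Big|\frac1n\sum_{i=kn}^{kn+n-1}\varepsilon_j^{[i]}-\pi_j\Big|.$$
*If $\mu^{[i]}\equiv\mu\in\,]0,\epsilon_0/(2n)]$, then assertions* (i) *and* (ii) *of Proposition 1 hold.*

*Proof.* Step 3 concerns only the operator $R$, so we may use it with $\eta=1$. Then $\theta=\chi$ and $\nu=2c^2/\chi$. Let $\Pi$ multiply block $j$ by $\pi_j/\bar\pi$, fix $k$, and write $r=Rx_{kn}$. Since $R$ is nonexpansive, induction gives, for $kn\le i\le kn+n$,
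$$\|x_i-x_{kn}\|\le\big((1+\mu)^n-1\big)\|r\|\le2n\mu\|r\|\le\|r\|.\tag{19}$$
Summing (1) over the window, we get
$$x_{kn+n}=x_{kn}-n\mu\bar\pi\Pi r+z,\qquad\|z\|\le n\mu(Z_k+2n\mu)\|r\|\le\|r\|.$$
Apply (12) with relaxation $1$ and $\lambda=n\mu\bar\pi$, and then (11). Since $\|R(x_{kn}-n\mu\bar\pi\Pi r)\|\le2\|r\|$, we obtain
$$\Phi_\Pi(x_{kn+n})\le\Phi_\Pi(x_{kn})-n\mu\Big(\frac{\chi\bar\pi}2-9\nu(Z_k+2n\mu)\Big)\|r\|^2.$$
Set $V_k=\Phi_\Pi(x_{kn})$ and $W_k=\|Rx_{kn}\|^2$. As $18\nu\epsilon_0=\chi\bar\pi/4$,
$$\mathsf E(V_{k+1}|\mathcal F_{kn})\le V_k-\tfrac14n\mu\chi\bar\pi W_k.$$
By (10), the relations (13) hold along $(x_{kn})_k$, and (19) bounds the increments of this sequence by $\sqrt{W_k}$. Steps 5 and 6 therefore apply to it. Inside a window, (11) and (19) give $\|Rx_i\|^2\le4W_k$ and $\Phi_\Pi(x_i)\le(1+6\nu)V_k$. The conclusions thus extend to the whole sequence. ∎

**Remark 2.** If each block is activated a fixed positive number of times per window, in any order, then $Z_k=0$ for the corresponding $\pi_j$. This covers cyclic, reshuffled and greedily ordered passes. The hypothesis also holds for large $n$ when $\varepsilon^{[i]}$ is a function of a finite irreducible Markov chain that activates each block in some state. Indeed, the ergodic theorem holds in mean, uniformly over the finitely many initial states.

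## 3 Sparse logistic regression

Consider samples $(\mathsf x_\ell,\mathsf y_\ell)\in\mathbb R^N\times\{-1,1\}$, and let $Y$ be the matrix with rows $\mathsf y_\ell\mathsf x_\ell^\top$. The training criterion of [1] is
$$F(w)=\lambda\sum_{b=1}^B\|w_b\|_{\kappa_b}+H(Yw),\qquad H(z)=\sum_{\ell=1}^L\log\big(1+e^{-z_\ell}\big),\tag{20}$$
where $\lambda\ge0$ and $\kappa_b\in[1,+\infty]$. This is an instance of Problem 1 with $\beta_\ell=1/4$. We treat the regularized and unregularized cases in turn, assuming exact computations.

### 3.1 Regularized problems

The growth condition (2) is classical for (20), and we include the argument for completeness. Its validity is unaffected by the rescaling of Section 2.

**Proposition 3.** *Let $\lambda>0$, and let each $\kappa_b$ be rational or infinite. Under the hypotheses of Proposition 1 or Proposition 2, $(\hat w^{[i]})$ converges almost surely to a minimizer of* (20). *The convergence is R-linear if every $\kappa_b\in\{1,+\infty\}$, whatever the rank of $Y$.*

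*Proof.* It suffices to verify (2). Since $F$ is coercive, $\mathcal E\ne\varnothing$ and $\mathcal S=\{F\le F_\star+1\}$ is compact. The functions $F-F_\star$ and $\operatorname{dist}(\cdot,\mathcal E)$ are continuous and subanalytic, and they have the same zeros. For such functions, Łojasiewicz's inequality [20, Theorem 6.4] bounds a power of the second by a multiple of the first on $\mathcal S$. As the distance is bounded on $\mathcal S$, the exponent may be taken to be at least $2$.

If every $\kappa_b\in\{1,+\infty\}$, the penalty $f$ is polyhedral. Fix $u\in\mathcal E$ and write $F-F_\star=\psi_1+\psi_2$, where
$$
\begin{aligned}
\psi_1(w)&=H(Yw)-H(Yu)-\langle\nabla H(Yu),Y(w-u)\rangle,\\
\psi_2(w)&=f(w)-f(u)+\langle\nabla H(Yu),Y(w-u)\rangle.
\end{aligned}
$$
Both functions are nonnegative, and $\mathcal E=\{w: Yw=Yu,\ \psi_2(w)\le0\}$ is a polyhedron. Hoffman's bound [21] gives $M>0$ such that
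$$\operatorname{dist}(w,\mathcal E)\le M\big(\|Y(w-u)\|+\psi_2(w)\big).$$
On $\mathcal S$ we have $\psi_2^2\le\psi_2$. Since $H$ is strongly convex on bounded sets, $\|Y(w-u)\|^2$ is bounded on $\mathcal S$ by a multiple of $\psi_1(w)$. Hence (2) holds with $a=2$. ∎

### 3.2 Separable data

Without regularization, (20) may have no minimizer, a case outside the scope of [1].

**Proposition 4.** *Let $\lambda=0$, and suppose that all entries of $Y\bar u$ are at least $1$ for some $\bar u$. Then $\mathcal E=\varnothing$ and, in the setting of Proposition 1*(iii),
$$\mathsf EF(\hat w^{[i]})=O\big((\log i)^2/i\big).$$

*Proof.* For $u=(\log i)\bar u$ we have $F(u)\le L/i$. Since $F>0$, the infimum is $0$ and is not attained. As $\xi$ is Lipschitz, $\|\xi(u)\|=O(\log i)$, and (3) gives the rate. ∎

## 4 Worst-case examples

We now test the sharpness of Proposition 1 on quadratic problems. Take $B=L=1$, $f=0$, $h(q)=\beta q^2/2$ on $\mathbb R$, $A>0$, $\rho=0$, $\tau=\gamma=\mu=1$, and no errors. Then $\mathcal E=\{0\}$, $\xi(0)=0$, and
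$$w=\frac{t-As}{1+A^2},\qquad v=\frac{At+s}{1+A^2},\qquad\hat w=2w-t,\qquad\hat v=\frac\beta{1+\beta}(2v-s).$$

**The rate is sharp.** Let $\beta=1$ and $x^{[0]}=(1,0)$, and activate each block independently with probability $\bar\pi$. Then $s^{[i]}\equiv0$, and each primal activation divides $t$ by $1+A^2$. Given $i$, choose $A^2=1/(4(1+\bar\pi i))$. Bernoulli's inequality gives $\mathsf E(t^{[i]})^2\ge1-2\bar\pi iA^2\ge1/2$, and therefore
$$\mathsf EG_i=\frac{A^2}2\Big(\frac{1-A^2}{1+A^2}\Big)^2\mathsf E(t^{[i]})^2\ge\frac1{45(1+\bar\pi i)}.$$
Here $c\le13$ and $\eta=\chi=1$. The dependence of (4) on both $i$ and $\bar\pi$ is thus optimal for this algorithm.

To obtain a single instance, work in $\ell^2$ with $t^{[0]}=(1/k)_{k\ge1}$ and a diagonal $A$ whose entries satisfy $A_k^2=1/(4(1+\bar\pi2^k))$. Then $\mathsf EG_{2^k}\ge1/(45k^2(1+\bar\pi2^k))$. Hence $\mathsf EG_i$ is not $O(i^{-1-\epsilon})$ for any $\epsilon>0$.

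**Assumption (b) cannot be dropped.** Let $A=1/4$. As $\beta\to+\infty$, the matrix of $R$ tends to
$$\frac1{17}\begin{pmatrix}1&4\\-4&1\end{pmatrix}.$$
Let $T_j$ be the iteration matrix when only block $j$ is active. For the limiting matrix, $T_1^n(t,s)\to(-4s,s)$ and $T_2^n(t,s)\to(t,4t)$ as $n\to+\infty$. By continuity, we can fix $n$ and then a finite $\beta$ such that $R$, $T_1$, $T_2$ are invertible and
$$\max_j\|T_j^nx\|_\infty\ge2\|x\|_\infty\qquad\text{for all }x.$$

At the start of each window of $n$ iterations, select a maximizing $j$. At each iteration of the window, activate only block $j$ with probability $1-\epsilon$, and only the other block otherwise. Assumptions (a) and (c) hold.

The increments of $\log\|x^{[kn]}\|_\infty$ are bounded independently of $\epsilon$, and they are at least $\log2$ with conditional probability at least $1-n\epsilon$. For small $\epsilon>0$, their conditional means thus exceed a positive constant. By the strong law for bounded martingale differences, $\|x^{[i]}\|\to+\infty$ and $\|Rx^{[i]}\|\to+\infty$ almost surely, from every $x^{[0]}\ne0$.

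## 5 Conclusion

Smoothness of the losses gives the block-coordinate Douglas-Rachford method of [1] a descent structure on its whole parameter range. This structure yields last-iterate rates of optimal order. It also persists under slowly adaptive sampling, square summable errors and the absence of minimizers, and under dependent sweeps when the relaxation is small. The largest admissible speed of adaptation, and the best dependence of the constants on the step sizes, remain to be determined.
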